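# A Sharp Utility–Backlog Tradeoff for Heterogeneous Traffic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Network Utility Maximization (NUM) in wireless networks carrying any mix of unicast, broadcast, multicast and anycast traffic. The UMW+ policy of Sinha and Modiano comes within $O(1/V)$ of the optimal utility, but guarantees only that its physical queues grow sublinearly in time. We give a policy that never holds more than $CV+X_0$ undelivered packets, where $C$ is the total link capacity and $X_0$ is a polynomial term independent of $V$. Its rates are within $C\ell(V)$ of the optimal rates, where $\ell$ is a loss function determined by the channel alone. For i.i.d. channels, $\ell(V)\le 1/(8V)$. A converse shows that, apart from $X_0$, this is the exact worst-case tradeoff for every stationary ergodic channel. We also show that the admission rule of UMW+ can force a backlog of $2^{\Omega(n/\log n)}$ on $n$ nodes, under any causal forwarding rule.

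## I. Introduction

A network serving unicast, broadcast, multicast and anycast sessions must divide both its bandwidth and its memory among them. Sinha and Modiano [1] addressed the first task with the UMW+ policy, which extends the precedence-relaxed virtual network of [2]. Their main result is that UMW+ achieves utility $U^*-O(1/V)$ with rate-stable physical queues. Rate stability says that the backlog at time $t$ is $o(t)$, so it does not tell a designer how much memory to install. Later extensions of the framework [3], [4] give the same kind of physical guarantee.

More is known for unicast traffic. Backpressure attains a gap of $O(1/V)$ with backlog $O(V)$ [5]. Additional structure, such as a locally polyhedral dual, permits logarithmic or polylogarithmic backlog [6]–[8]. Static networks permit a vanishing gap with finite queues [9]. Beyond unicast, the policy of [10] uses prescribed multicast trees. Those of [11] and [12] route freely, but keep a queue for each reachable set of nodes or each subset of destinations. In particular, [12] proves an $[O(1/V),O(V)]$ cost–delay tradeoff for arrivals strictly inside the capacity region. To our knowledge, the backlog needed for a given utility gap has not been determined as a function of network size and channel memory.

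We determine it in the worst case, using a policy called *Finite Virtual Buffers* (FVB). For a network with $n$ nodes, $m$ links, $K$ classes and total link capacity $C$, put
$$X_0=(2m+1)C+3n(m+K).$$
Our contributions are as follows.

- **Bounded backlog.** FVB has at most $CV+X_0$ undelivered packets, at all times and on every sample path (Theorem 2).
- **Near-optimal rates.** For every stationary ergodic channel, the long-run rates are within $C\ell(V)$ of the optimal rates in the $1$-norm (Theorem 1). FVB is not given the channel statistics.
- **A matching converse.** For every such channel, there is a two-hop network on which no policy with backlog $CV$ does better, up to rounding of its capacities (Theorem 3). For i.i.d. channels, a total rate shortfall of $\varepsilon$ therefore costs a worst-case backlog of $C^2/(8\varepsilon)$, up to an additive term independent of $\varepsilon$.
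- **A separation from UMW+.** No causal forwarding rule gives UMW+ a backlog bound polynomial in $n$ and $V$ (Theorem 4).

The optimality is over the worst network. On favorable networks, the methods of [6]–[8] have a better dependence on $\varepsilon$.

Several ingredients of FVB are known: precedence relaxation [2], planning from empirical statistics [13], overflow of a virtual buffer as a congestion signal [14], and rate-proportional link sharing [15]. The inverse-linear loss of a balanced finite buffer is classical [16]. Our contribution is to show that they can be combined so that no heterogeneous network loses more than a single relay of the same total capacity.

Section II gives the model. Sections III and IV treat the virtual and physical networks. Section V contains the converse results, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

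*Network Model.* We use the model of [1]. The network is a directed graph with $n$ nodes and $m$ links. Link $e$ has integer capacity $c_e\ge1$, and $C=\sum_e c_e$. The ON/OFF state $\sigma(t)\in\{0,1\}^m$ is stationary and ergodic, with marginal law $\pi$.

*Interference Model.* In slot $t$, the controller observes $\sigma(t)$ and selects an activation $\mu(t)$ from a set $\mathcal M\subseteq\{0,1\}^m$ containing $0$. Link $e$ then has $s_e(t)=c_e\sigma_e(t)\mu_e(t)$ transmission opportunities. A received packet can be forwarded from the next slot on.

*Traffic and Utility Model.* There are $K$ infinitely backlogged classes. Class $k$ has a continuous, increasing, strictly concave utility $U_k$ and a set of routes $\mathcal T^k$. A route is a tree with at least one link, directed away from the source. It is a path for unicast and anycast, a spanning tree for broadcast, and a Steiner tree for multicast. Routes of different classes are regarded as distinct.

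### B. Admissible Policies

A policy admits packets, activates links and forwards copies of packets. It is *causal* if it does not use future channel states. We take the per-slot admission limit $A_{\max}$ of [1] to be nonbinding; $A_{\max}=C+m+K$ suffices for FVB.

A packet is *delivered* once it has reached all its destinations, or one of them in the case of anycast. Let $R_k(T)$ count the class-$k$ packets delivered in the first $T$ slots. The *backlog* $X(t)$ is the number of admitted, undelivered packets just after the admissions of slot $t$.

### C. The NUM Problem

Let $\mathcal P(\pi)$ be the problem of maximizing $\sum_kU_k(r_k)$ subject to
$$r_k=\sum_{p\in\mathcal T^k}f_p,\qquad \sum_{p\ni e}f_p\le c_e\sum_\sigma\pi(\sigma)g_e(\sigma), \tag{1}$$
where $g_e(\sigma)=\sigma_e\sum_{\mu\in\mathcal M}\alpha_{\sigma,\mu}\mu_e$. The variables are flows $f_p\ge0$ and probability vectors $\alpha_{\sigma,\cdot}$ on $\mathcal M$.

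Let $U^*$ be the optimal value. The optimal rate vector $r^*$ is unique by strict concavity. No policy exceeds $U^*$, because the transmissions of a delivered packet contain a route, and limiting frequencies of these routes and of the activations satisfy (1). Our goal is to approach $r^*$ with a small backlog.

### D. The Loss Function of a Channel

For a sequence $\xi$ and an interval of slots $J$, write $\xi(J)=\sum_{t\in J}\xi(t)$. For $b\ge0$, define
$$\Lambda_b(\xi;I)=\max\sum_j\big(\xi(J_j)-b\big),$$
where the maximum is over all families, possibly empty, of disjoint subintervals $J_j$ of $I$. This is the upward truncated variation [17] of the partial sums of $\xi$. It is convex in $\xi$, nonincreasing in $b$, and superadditive over adjacent intervals. The following standard fact identifies it with buffer overflow.

**Lemma 1.** *Let $Z=0$ at the start of $I$, and set*
$$Z(t+1)=\min\{b,(Z(t)+\xi(t))^+\},\qquad O(t)=(Z(t)+\xi(t)-b)^+. \tag{2}$$
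*Then $\xi(J)-O(J)\le b$ for every interval $J\subseteq I$, and $O(I)=\Lambda_b(\xi;I)$.*

*Proof.* We have $Z(t+1)\ge Z(t)+\xi(t)-O(t)$, with equality unless $Z(t)+\xi(t)<0$. Summing over $J$ gives the first claim, and hence $O(I)\ge\Lambda_b(\xi;I)$.

For the reverse inequality, cut $I$ after every slot with $Z(t)+\xi(t)<0$. In each piece containing an overflow, let $J$ run from the first slot to the last overflow. Equality holds throughout $J$, and $Z$ goes from $0$ to $b$. Thus $O(J)=\xi(J)-b$. These intervals contain all the overflow. ∎

For a set $W$ of channel states, put $\xi_W(t)=\pi(W)-\mathbf 1\{\sigma(t)\in W\}$. The array $\Lambda_V(\xi_W;[s,t))$ is stationary and superadditive, and lies in $[0,t-s]$. By Kingman's ergodic theorem [18], $\Lambda_V(\xi_W;[0,T))/T$ converges almost surely and in mean to a constant $\ell_W(V)$.

**Definition 1.** The *loss function* of the channel is $\ell(V)=\max_W\ell_W(V)$.

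**Lemma 2.**

*(a) For every stationary ergodic channel, $\ell(V)\to0$ as $V\to\infty$.*

*(b) If the states are i.i.d. over time, then $\ell(V)\le1/(8V)$. If also $\pi(W)=1/2$ and $2V$ is an integer, then $\ell_W(V)=1/(8V+4)$.*

*(c) If the state is a function of a finite irreducible Markov chain, then $\ell(V)=O(1/V)$.*

*Proof.* See Appendix A. ∎

Links may be arbitrarily correlated within a slot. A static channel has $\ell\equiv0$.

## III. The Virtual Network with Finite Buffers

FVB shares resources using Tijdeman's theorem [19]: for every finite probability vector $(\theta_j)$, there is an infinite sequence of indices such that, for every $N$ and $j$, the number of occurrences of $j$ among the first $N$ terms differs from $\theta_jN$ by less than one. We call such a sequence *balanced*.

Frame $i\ge0$ consists of the slots $[2^i,2^{i+1})$. It begins with a *clearing period*, in which nothing is admitted. Outstanding packets are delivered along their routes, oldest first, one packet and one transmission at a time. An unfinished clearing period continues into the next frame. The rest of the frame is its *working period*, at whose start all counters are reset. In the working period, FVB runs three modules.

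> **1. Routing.** Let $\hat\pi_i$ be the empirical law of the states before slot $2^i$. Solve $\mathcal P(\hat\pi_i)$ over the observed states, obtaining rates $r^{(i)}$. Choose a vertex $(f,\alpha)$ of the polytope of feasible solutions having these rates. Use only routes with $f_p>0$. For links on these routes, set
> $$\lambda_e=\sum_{p\ni e}f_p,\qquad \theta_{p,e}=f_p/\lambda_e\quad(e\in p).$$

> **2. Link Scheduling.** On successive visits to state $\sigma$, take activations from a balanced sequence for $\alpha_{\sigma,\cdot}$. In states absent from $\hat\pi_i$, stay idle and put $g_e(\sigma)=0$.

> **3. Admission Control.** Each used link runs the virtual buffer (2), with
> $$\xi(t)=\lambda_e-s_e(t),\qquad b=b_e:=c_e(V+2m).$$
> Let $O_e(t)$ be its overflow. Route $p$ earns the credit
> $$a_p(t)=f_p\Big(1-\max_{e\in p}\frac{O_e(t)}{\lambda_e}\Big), \tag{3}$$
> and admits one packet for each whole unit of accumulated credit.

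The credits are nonnegative because $O_e(t)\le\lambda_e$. Rule (3) gives
$$a_p(t)\le\theta_{p,e}\big(\lambda_e-O_e(t)\big)\quad(e\in p),\qquad \sum_p\big(f_p-a_p(t)\big)\le\sum_eO_e(t). \tag{4}$$
The second inequality follows by bounding the maximum in (3) by a sum. Thus a unit of overflow costs at most one unit of admission, however many destinations the traffic has.

Choosing a vertex limits both the number of routes and the rounding error of the schedule.

**Lemma 3.** *A working period uses at most $m+K$ routes. For every interval $J$ in that period,*
$$s_e(J)\ge c_e\Big(\sum_{t\in J}g_e(\sigma(t))-2m\Big). \tag{5}$$

*Proof.* Suppose that $K'$ classes have positive rate and $N$ states have been observed. Delete the flows of the other classes, which are zero. Apart from nonnegativity, the polytope has $K'+N$ equations and $m$ inequalities. A vertex therefore has at most $K'+N+m$ nonzero coordinates.

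Let it use $P\ge K'$ routes, and $n_\sigma\ge1$ activations in state $\sigma$. Then
$$(P-K')+\sum_\sigma(n_\sigma-1)\le m.$$
Hence $P\le m+K$ and $\sum_\sigma(n_\sigma-1)\le m$.

Consider an initial segment of the working period and a state $\sigma$. The deviations of its $n_\sigma$ activation counts from their targets lie in $(-1,1)$ and sum to zero. Any subset of them thus has a sum of absolute value at most $n_\sigma-1$. Take the activations containing $e$, and sum over the states in which $e$ is ON. It follows that the partial sums of $s_e(t)/c_e-g_e(\sigma(t))$ have absolute value at most $m$. Subtracting two partial sums gives (5). ∎

> **Theorem 1 (Rates and Utility).** *For every network, traffic mix, stationary ergodic channel and $V\ge0$, FVB satisfies*
> $$\limsup_{T\to\infty}\sum_k\Big|r_k^*-\frac{R_k(T)}T\Big|\le C\ell(V)\quad\text{w.p. }1.$$
> *Consequently, if each $U_k$ is $\nu$-Lipschitz on $[(r_k^*-C\ell(V))^+,r_k^*]$, then*
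> $$\liminf_{T\to\infty}\sum_kU_k\big(R_k(T)/T\big)\ge U^*-\nu C\ell(V)\quad\text{w.p. }1.$$

*Proof.* See Appendix B. ∎

A concave function is Lipschitz on compact subintervals of $(0,\infty)$. One finite $\nu$ therefore works for all large $V$, even for utilities with infinite slope at zero. For i.i.d. channels, the utility gap is at most $\nu C/(8V)$.

## IV. Control of the Physical Network

### A. Packet Arrivals and Tokens

A packet admitted on route $p$ immediately places a *token* labelled $p$ at every link of $p$. Link $e$ assigns its successive transmission opportunities to routes by a balanced sequence for $(\theta_{p,e})_{p\ni e}$.

If the chosen route has a token at $e$, one token is removed. The link then sends the oldest packet of that route which is available at its tail and has not yet crossed it. The token is removed even if no such packet exists. Without a token, nothing is sent.

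**Lemma 4.** *The number of tokens of route $p$ at link $e$ never exceeds*
$$h_{p,e}=\theta_{p,e}(b_e+c_e)+3.$$

*Proof.* Let $A_p(t)$ be the number of packets admitted on $p$ in slot $t$. Let $S_{p,e}(t)$ be the number of opportunities assigned to $p$ at $e$. By Lindley's recursion, the token count after the admissions of slot $t$ is
$$\max_{\tau\le t}\big\{A_p([\tau,t])-S_{p,e}([\tau,t-1])\big\}.$$
By (4) and Lemma 1,
$$A_p([\tau,t])\le a_p([\tau,t])+1\le\theta_{p,e}\big(s_e([\tau,t])+b_e\big)+1.$$
Balance gives $S_{p,e}([\tau,t-1])\ge\theta_{p,e}s_e([\tau,t-1])-2$. Subtract, and use $s_e(t)\le c_e$. ∎

The shares $\theta_{p,e}$ at each link sum to one. By Lemma 3,
$$\sum_p\sum_{e\in p}h_{p,e}\le C(V+2m+1)+3(n-1)(m+K). \tag{6}$$

### B. Boundedness of the Physical Queues

> **Theorem 2 (Physical Backlog).** *Under FVB, for every channel sequence and every slot,*
> $$X(t)\le CV+X_0.$$
> *If each node keeps a packet until its children on the route have received it, the whole network stores at most $2(CV+X_0)$ packet copies.*

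*Proof.* Fix a working period and a route $p$. Number the slots from $0$, and write $h_e=h_{p,e}$. Let $N_v(t)$ count the packets of $p$ that have reached $v$ when the transmissions of slot $t$ begin. At the source $o$, this includes the admissions of slot $t$. Let $D_e(t)$ count the tokens of $p$ removed at $e$ before slot $t$. Set all these quantities to zero at $t=-1$. By Lemma 4,
$$D_e(t+1)\le N_o(t)\le D_e(t)+h_e. \tag{7}$$

For a link $e=(u,v)$ of $p$, the forwarding rule gives
$$N_v(t+1)=\min\{N_v(t)+D_e(t+1)-D_e(t),\;N_u(t)\}.$$
By induction, for every $t\ge0$ there is a $\tau\in[-1,t-1]$ with
$$N_v(t)=N_u(\tau)+D_e(t)-D_e(\tau+1).$$
Applying (7), we obtain
$$N_v(t)\ge N_u(\tau)+N_o(t)-N_o(\tau)-h_e. \tag{8}$$

Thus the largest lag $N_o-N_v$ exceeds the largest lag $N_o-N_u$ by at most $h_e$. Every node of $p$ therefore lags the source by at most $\sum_{e\in p}h_e$. Packets travel in order, so the same sum bounds the number of undelivered packets of $p$. Summing over routes and using (6) bounds $X(t)$. The backlog cannot increase during clearing.

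For storage, let $e'$ be the link of $p$ entering $u$. By (7),
$$N_u(t)-N_u(\tau)\le D_{e'}(t)-D_{e'}(\tau)\le N_o(t)-N_o(\tau)+h_{e'}.$$
Together with (8), this yields $N_u(t)-N_v(t)\le h_{e'}+h_e$. At the source, the same bound holds with $h_{e'}=0$. Node $u$ therefore stores at most $h_{e'}+\max_e h_e$ packets of $p$, where the maximum is over its outgoing links in $p$.

Summing over nodes and routes gives at most twice the right side of (6). Clearing one packet at a time adds at most $m$ copies, which the slack between (6) and $CV+X_0$ covers. ∎

Letting the buffers grow removes the utility gap altogether.

**Corollary 1.** *Use the parameter $V_i$ in frame $i$, where $V_i\uparrow\infty$ and $V_i=o(2^i)$. For every stationary ergodic channel, $R_k(T)/T\to r_k^*$ almost surely for all $k$. Throughout frame $i$, $X(t)\le CV_i+X_0$.*

*Proof.* See Appendix B. ∎

The NUM problem of [1] is thus solved exactly, with a backlog that grows as slowly as desired.

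## V. A Converse Perspective on the Tradeoff

### A. The Two-Hop Line Is a Worst Network

Fix a stationary ergodic channel and $V$ with $\ell(V)>0$. Let $W$ attain $\ell(V)$, and put $\rho=\pi(W)\in(0,1)$. For an integer $C\ge1/(1-\rho)$, form a two-hop line with capacities
$$c_1=\lceil\rho C\rceil,\qquad c_2=C-c_1.$$
Link 1 is ON when $\sigma(t)\notin W$, and link 2 is ON when $\sigma(t)\in W$. There is no interference. A single class sends from one end to the other, and may be regarded as any of the four traffic types.

> **Theorem 3 (Converse).** *On this line, every policy with $X(t)\le CV$ for all $t$, even one that knows the future, satisfies*
> $$\liminf_{T\to\infty}\Big(r^*-\frac{R(T)}T\Big)\ge C\ell(V)-\big(\lceil\rho C\rceil-\rho C\big)\quad\text{w.p. }1.$$

*Proof.* In every slot,
$$s_1(t)-s_2(t)=c_1-C\,\mathbf 1\{\sigma(t)\in W\}\ge C\xi_W(t).$$
A packet that first crosses link 1 during an interval $J$ is either delivered during $J$ or is still in the backlog at its end. The number of such packets is at most
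$$s_2(J)+CV\le s_1(J)-C\big(\xi_W(J)-V\big).$$
Apply this to a family of intervals attaining $\Lambda_V(\xi_W;[0,T))$, and use the bound $s_1(t)$ in all other slots. Then
$$R(T)\le s_1([0,T))-C\Lambda_V(\xi_W;[0,T)).$$
Hence $\limsup R(T)/T\le c_1(1-\rho)-C\ell(V)$. Finally, $c_1(1-\rho)-c_2\rho=c_1-\rho C\ge0$, so $r^*=c_2\rho$, and the claim follows. ∎

The rounding term is less than one, and vanishes when $\rho C$ is an integer. By concavity, the utility gap is at least the rate shortfall times the left derivative of $U$ at $r^*$.

**Corollary 2.** *For i.i.d. channels, a total rate shortfall of at most $\varepsilon$ is attainable on every network with backlog at most*
$$\frac{C^2}{8\varepsilon}+X_0.$$
*For every even $C$, there is a network on which it requires a backlog of at least $C^2/(8\varepsilon)-C$.*

*Proof.* For the first claim, take $V=C/(8\varepsilon)$ in Theorems 1 and 2.

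For the second, drive the line by fair coin tosses, so that $\rho=1/2$. Given a backlog bound $X$, choose $V\in[X/C,\,X/C+1/2]$ with $2V$ an integer. Theorem 3 and Lemma 2(b) give
$$\varepsilon\ge\frac{C}{8V+4}\ge\frac{C^2}{8(X+C)}.\qquad∎$$

Ergodicity alone does not give an $[O(1/V),O(V)]$ tradeoff. Let a link alternate between ON and OFF periods whose i.i.d. lengths $L$ satisfy $\mathbb P(L>x)\sim x^{-\gamma}$, with $1<\gamma<2$. Taking the long OFF periods as the intervals $J_j$ gives
$$\ell(V)\ge\frac{\mathbb E(L/2-V)^+}{2\,\mathbb EL}=\Omega(V^{1-\gamma}).$$
The proof of the $O(1/V)$ gap in [1] averages over the current state with the virtual queues held fixed, and so implicitly uses independence across slots.

### B. The Physical Backlog of UMW+

For one class, UMW+ maintains virtual queues $\tilde Q_e(t+1)=(\tilde Q_e(t)+\tilde A_e(t)-s_e(t))^+$, initially empty. It chooses an admission $x(t)\in[0,A_{\max}]$, a route and an activation to minimize
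$$\sum_e\tilde Q_e(t)\big(\tilde A_e(t)-s_e(t)\big)-VU(x(t)). \tag{9}$$
Here $\tilde A_e(t)=x(t)$ on the chosen route, and $\tilde A_e(t)=0$ elsewhere. Cumulative admissions are rounded down to whole packets. The next result shows that Theorem 2 cannot be obtained by changing only how these packets are forwarded.

> **Theorem 4.** *For every $d\ge2$, there is a unit-capacity network with $n=O(d\log d)$ nodes and one multicast class, with $U(r)=\log(1+r)$, for which the following holds. Let $V\ge3n^2A_{\max}^2$. Consider any causal policy that admits packets as UMW+ does and discards none. It may schedule links and reroute packets freely.*
>
> *(a) Under a certain stationary ergodic channel, $\sup_t\mathbb EX(t)\ge2^{d-1}$.*
>
> *(b) Under a certain i.i.d. channel, every constant that almost surely bounds $X(t)$ for all $t$ is at least $2^{d-1}$.*

*Proof.* **The network.** Choose $w=O(\log d)$ with $d(w+1)2^{-w}\le1/8$, and put $M=dw$. There are hubs $v_0,\dots,v_{2M}$, and $v_0$ is the source. Stage $j\le2M$ has two relays $y_j^0,y_j^1$, with links
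$$v_{j-1}\to y_j^\beta\to v_j,\qquad\beta\in\{0,1\}.$$
The two links leaving $v_{j-1}$ are the *gates* of stage $j$. They cannot be active together, and there is no other interference.

For $j\le M$, add the cross links $y_{M+j}^\beta\to y_j^{1-\beta}$. The destinations are $v_{2M}$ and all relays of the first $M$ stages. Thus $n=6M+1$ and $m=10M$.

**The channel.** The gate into $y_{M+j}^\beta$ is ON in slot $t$ exactly when $\beta=\beta_j(t)$. All other links are always ON.

Divide the indices $1,\dots,M$ into consecutive groups $0,\dots,d-1$ of size $w$. For $j$ in group $i$, the bit $\beta_j(t)$ is constant on blocks of $2^i$ slots. It is an independent fair bit for each index and block. All blocks are aligned to one offset, uniform on $\{0,\dots,2^{d-1}-1\}$. This channel is stationary and ergodic. We condition on the offset from now on.

**UMW+ admits almost one packet per slot.** In slot $t$, take the path through the relays $y_j^{\beta_j(t)}$ and $y_{M+j}^{\beta_j(t)}$, together with its outgoing cross links. This is a route whose links are all ON and can be activated together. Admitting one packet on it makes (9) equal to $-VU(1)$.

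Writing $\Phi=\frac12\sum_e\tilde Q_e^2$, we therefore have
$$\Phi(t+1)-\Phi(t)\le\tfrac12mA_{\max}^2+V\big(U(x(t))-U(1)\big).$$
Sum over $t<T$ and apply Jensen's inequality. The mean admission $\bar x$ satisfies $U(\bar x)\ge U(1)-mA_{\max}^2/(2V)$. Since $U'\ge1/2$ on $[0,1]$,
$$\bar x\ge1-\frac{mA_{\max}^2}V\ge1-\frac1{8M}.$$
We may assume that $\sup_t\mathbb EX(t)<\infty$. Then, as $T\to\infty$,
$$\mathbb ER(T)\ge\Big(1-\frac1{8M}\Big)T-O(1).$$

**Most packets commit to a route.** Every delivered packet crosses a gate at each stage. Call a packet *plain* if, within the first $T$ slots, it is delivered and makes exactly one gate crossing per stage. Each stage permits at most $T$ crossings. Hence at least $R(T)-2M(T-R(T))$ packets are plain, which is at least $5T/8-O(1)$ in expectation.

Suppose a packet first reaches $v_M$ by a transmission in slot $\tau$. For $j\le M$, let $y_j^{z_j}$ be the relay through which it first reached $v_j$. The vector $z$ is determined by the end of slot $\tau$. If the packet is plain, destination $y_j^{1-z_j}$ must receive it over a cross link. Its only gate at stage $M+j$ is therefore the one into $y_{M+j}^{z_j}$.

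**Committed packets are slow.** Call the packet *lucky in group $i$* if the gates prescribed by $z$ for that group are ON at some nondecreasing sequence of slots in
$$[\tau+2^i,\;\tau+2^{i+1}).$$
This window meets at most two blocks of group $i$, and each of them starts after $\tau$. Their bits are independent of the history through $\tau$. There are at most $w+1$ ways to divide the ordered gates between the blocks, and each succeeds with probability $2^{-w}$.

The conditional probability of being lucky in some group is thus at most $1/8$. At most $T$ packets reach $v_M$ in $T$ slots. The expected number of plain packets that are never lucky is therefore at least $T/2-O(1)$.

Such a packet crosses the first gate of group $0$ no earlier than $\tau+1$. If it crosses the first gate of group $i$ no earlier than $\tau+2^i$, it crosses the last no earlier than $\tau+2^{i+1}$. By induction, it stays in the backlog for at least $2^d$ slots. Consequently,
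$$\sum_{t<T}\mathbb EX(t)\ge2^d\big(T/2-O(1)\big),$$
which proves (a).

For (b), let all the bits $\beta_j(t)$ be independent and fair. Every finite history of the channel in (a) has positive probability under this law. Any almost-sure bound on the backlog of a causal policy therefore also holds under the channel in (a). ∎

On the i.i.d. channel of part (b), $r^*=1$. By Corollary 2, FVB attains the rate $1-1/(8M)$ there with backlog $O(n^3)$.

## VI. Conclusion

For heterogeneous traffic, rate stability can be strengthened to a deterministic backlog bound with the optimal worst-case leading term. Packet duplication, interference and the number of classes affect only the additive term $X_0$.

Our rate guarantees are long-run statements, and we have not bounded the convergence time. FVB solves $O(\log T)$ planning problems in $T$ slots. Like the per-slot problems of UMW+, these are NP-hard for general multicast and interference constraints. Attaining the same tradeoff with fast adaptation, and finding the smallest possible $X_0$, remain open.

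## Appendix

### A. Proof of Lemma 2

(a) Partition time into blocks of length $L$. Any interval consists of whole blocks and at most $2L$ other slots, and $|\xi_W|\le1$. For $V\ge2L$, the quantity $\Lambda_V(\xi_W;[0,T))$ is therefore at most the sum of $\xi_W(J)^+$ over the blocks $J\subseteq[0,T)$. Taking expectations gives
$$\ell_W(V)\le\frac1L\,\mathbb E\big[\xi_W([0,L))^+\big].$$
The right side tends to zero by the mean ergodic theorem, and there are finitely many sets $W$.

(b) Run (2) with $b=V$. Considering the cases $O(t)>0$ and $O(t)=0$ separately gives
$$Z(t+1)^2+2V\,O(t)\le(Z(t)+\xi(t))^2.$$
If $\xi$ is a martingale difference sequence, then $\mathbb E[Z(t)\xi(t)]=0$. Summing and using Lemma 1, we get
$$2V\,\mathbb E\Lambda_V(\xi;[0,T))\le\sum_{t<T}\mathbb E\,\xi(t)^2. \tag{10}$$
For $\xi=\xi_W$, each term on the right equals $\pi(W)(1-\pi(W))\le1/4$. Hence $\ell(V)\le1/(8V)$.

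Now suppose that $\pi(W)=1/2$ and $2V$ is an integer. Then $Z$ is a symmetric walk on $\{0,\frac12,\dots,V\}$, whose stationary law is uniform. An overflow of size $1/2$ occurs exactly when $Z=V$ and the step is upward. Thus
$$\ell_W(V)=\frac1{2V+1}\cdot\frac12\cdot\frac12=\frac1{8V+4}.$$

(c) Let $\omega(t)$ be the chain, with transition matrix $P$. As a function of its state, $\xi_W$ has stationary mean zero. The equation $\phi-P\phi=\xi_W$ therefore has a solution, and
$$\xi_W(t)=\eta(t)+\phi(\omega(t))-\phi(\omega(t+1)),$$
where $\eta(t)=\phi(\omega(t+1))-P\phi(\omega(t))$ is a bounded martingale difference sequence. For $V>2\|\phi\|_\infty$, it follows that
$$\Lambda_V(\xi_W;I)\le\Lambda_{V-2\|\phi\|_\infty}(\eta;I).$$
Applying (10) to $\eta$ completes the proof. ∎

### B. Proof of Theorem 1 and Corollary 1

All statements below hold almost surely. In particular, only states of positive probability occur, and $\hat\pi_i\to\pi$.

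*The planned rates converge.* There are finitely many states, so there are numbers $\delta_i\to0$ with
$$(1-\delta_i)\pi\le\hat\pi_i,\qquad(1-\delta_i)\hat\pi_i\le\pi.$$
Multiplying the flows by $1-\delta_i$ turns a feasible solution of either $\mathcal P(\pi)$ or $\mathcal P(\hat\pi_i)$ into a feasible solution of the other. By continuity, every limit point of $r^{(i)}$ is feasible for $\mathcal P(\pi)$ and has utility at least $U^*$. Uniqueness gives $r^{(i)}\to r^*$.

*Clearing takes negligible time.* By ergodicity, there is an $L$ such that, with positive probability, a window of $L$ slots contains every state of positive probability. Every link of a planned route can be activated in one of these states. Hence at least one clearing transmission takes place in each such window, as long as clearing continues.

For every $\delta>0$, the ergodic theorem shows that $[t,(1+\delta)t]$ contains $\Omega(t)$ disjoint windows of this kind for all large $t$. By Theorem 2, whose proof does not use the present theorem, clearing at the start of frame $i$ needs at most $n(CV+X_0)=o(2^i)$ transmissions. It therefore lasts $o(2^i)$ slots.

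*The overflow is small.* Let $I_i$ be the working period of frame $i$, truncated at time $T$. Put $\epsilon_i=\|\hat\pi_i-\pi\|_1$. With the functions $g_e$ of this frame, define
$$\zeta_e(t)=\sum_\sigma\pi(\sigma)g_e(\sigma)-g_e(\sigma(t)).$$
By (1) for $\hat\pi_i$ and by (5), every interval $J\subseteq I_i$ satisfies
$$\lambda_e|J|-s_e(J)-b_e\le c_e\big(\zeta_e(J)-V+\epsilon_i|J|\big).$$
Lemma 1 now gives
$$O_e(I_i)\le c_e\big(\Lambda_V(\zeta_e;I_i)+\epsilon_i|I_i|\big).$$

Since $0\le g_e\le1$, we have $\zeta_e=\int_0^1\xi_{\{g_e>x\}}\,dx$. By convexity,
$$\Lambda_V(\zeta_e;I_i)\le\max_W\Lambda_V(\xi_W;I_i).$$
If $I_i=[t',t'')$, superadditivity gives
$$\Lambda_V(\xi_W;I_i)\le\Lambda_V(\xi_W;[0,t''))-\Lambda_V(\xi_W;[0,t'))=\ell_W(V)|I_i|+o(2^i),$$
uniformly over the endpoints within frame $i$ and the finitely many sets $W$. Summing over links and over frames with $2^i\le T$, we obtain
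$$\sum_i\sum_eO_e(I_i)\le C\ell(V)\,T+o(T). \tag{11}$$

*The delivered rates.* Let $Y_k(T)\ge0$ be the sum of $f_p-a_p(t)$ over the routes of class $k$ and the working slots before $T$. Rounding credits loses at most $m+K$ packets per frame, and the backlog is $o(T)$. Together with the first two steps, this gives
$$R_k(T)=\sum_i|I_i|\,r_k^{(i)}-Y_k(T)+o(T)=r_k^*T-Y_k(T)+o(T).$$
By (4) and (11), $\sum_kY_k(T)\le C\ell(V)T+o(T)$. Every limit point $r$ of $R(T)/T$ therefore satisfies $0\le r\le r^*$ and $\|r^*-r\|_1\le C\ell(V)$. Both claims of Theorem 1 follow.

For Corollary 1, the proof of Theorem 2 applies frame by frame, because $V_i$ is nondecreasing. Since $V_i=o(2^i)$, the clearing time and the backlog remain negligible. For any fixed $V$, we have $V_i\ge V$ eventually, so (11) still holds because $\Lambda_b$ is nonincreasing in $b$. Let $V\to\infty$ through the integers and apply Lemma 2(a). ∎
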